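\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{them}{Theorem}[section]
\newtheorem*{mthem}{Main Theorem}
\newtheorem{pro}[them]{Proposition}
\newtheorem{cor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[them]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\ma}{\mathrm{Marg}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On the transport costs that admit a counterpart of the quantile coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
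For convex costs on the real line, one uniform random variable couples all probability measures at once, and every pair optimally. We determine all the continuous nondecreasing functions of the Euclidean distance for which this remains possible up to a constant factor. On the line they are, up to equivalence, the convex functions and the sums of a concave and a convex function whose growth rate is at most exponential. For concave costs the factor is bounded by an absolute constant. In particular it stays bounded for $|y-x|^p$ when $p\to1^-$. In dimension $d\geq2$ the best factor is given for every cost, up to absolute constants, by an explicit integral. For $|y-x|^p$ it has order $d^{p/2}/(1-p)$.
\end{abstract}

Let $U$ be uniform on $]0,1[$ and let $G_\mu$ be the quantile function of $\mu\in\p(\R)$. The variables $G_\mu(U)$ couple all the probability measures of the line, and each pair is optimal for every convex function of the distance. Juillet \cite{Jui} found the plan that faces this quantile coupling from the concave side: when $p\to1^-$, the optimal plans for $|y-x|^p$ converge to his \emph{excursion coupling}.

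The excursion coupling is read on the graph of $F_\mu-F_\nu$, and it cannot be realized for all pairs together. Indeed, like the optimal plans for $p<1$, it leaves the common mass in place. For the uniform measures on the two-point subsets of $\{0,1,2\}$, each of the three pairs of variables would then disagree with probability $1/2$, whereas at least two pairs always disagree (see \cite{AS}). A factor must therefore be lost. The purpose of this paper is to decide for which costs it is finite, and to estimate it.

\begin{defi}
A \emph{cost} is a continuous nondecreasing function $\ell:[0,\infty[\to[0,\infty[$ that vanishes at $0$ and only there. For $\mu,\nu\in\p(\R^d)$ let $\ma(\mu,\nu)$ be the set of transport plans and
\[T_\ell(\mu,\nu)=\inf_{\pi\in\ma(\mu,\nu)}\iint\ell(|y-x|)\,\dd\pi(x,y)\in[0,\infty],\]
where $|\cdot|$ is the Euclidean norm. A \emph{simultaneous coupling} on $S\subset\R^d$ is a family $(X_\mu)_{\mu\in\p(S)}$ of random variables on one probability space, with $X_\mu\sim\mu$. It \emph{has ratio} $r$ for $\ell$ if
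\[\E\,\ell(|X_\nu-X_\mu|)\leq r\,T_\ell(\mu,\nu)\qquad\text{for all }\mu,\nu\in\p(S).\]
We denote by $r_d(\ell)\in[1,\infty]$ the infimum of the ratios that can be achieved on $\R^d$.

Two functions are \emph{equivalent} if each is at most a constant times the other. Convex and concave functions on $[0,\infty[$ are understood to be continuous, nondecreasing and zero at $0$. The zero function is allowed.
\end{defi}

The question of general costs was raised by Angel and Spinka \cite[Question 19]{AS}, and the first systematic study of the ratio is due to Li and Anantharam \cite{LA}. Here is what is known.

\begin{itemize}
\item For convex $\ell$, the quantile coupling gives $r_1(\ell)=1$.
\item For $\ell(t)=t^p$ with $p<1$ one has $2\leq r_1\leq10.55/(1-p)$ by \cite[Theorem 6 and Proposition 7]{LA}. This leaves the behaviour at $1^-$ undecided.
\item In dimension $d\geq2$ the same paper shows that the ratio of $t^p$ is infinite for $p\geq1$. For $p<1$ it lies between $(1-p)^{-1/2}/1000$ and $10.55\,d^{p/2}/(1-p)$, and its order in $d$ for fixed $p$ is $d^{p/2}$.
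\item For the discontinuous cost $\one_{x\neq y}$, which corresponds to $p=0$, the best ratio is $2$ \cite{KT,AS,LA}. Truncated linear and quadratic costs on the integers are treated in \cite{CKNZ}, see Remark \ref{rem:label}.
\end{itemize}

Our answer covers all costs in all dimensions. Write $s(t)=\ell(t)/t$ for the price per unit of length, and set
\[\beta(\ell)=\sup_{0<t_1\leq t_2\leq t_3}\frac{s(t_2)}{\max(s(t_1),s(t_3))},\qquad
\kappa_d(\ell)=\sup_{t>0}\frac{\sqrt d\,t}{\ell(t)}\int_{\sqrt d\,t}^\infty\frac{\ell(v)}{v^2}\,\dd v.\]

\begin{mthem}
Let $\ell$ be a cost.
\begin{enumerate}
\item\label{un} (Classification on the line) The ratio $r_1(\ell)$ is finite if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\ell$ is equivalent to a convex function;
\item[(b)] $\ell$ is equivalent to the sum of a concave and a convex function, and $\sup_{t\geq1}\ell(t+1)/\ell(t)<\infty$.
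\end{enumerate}
\item\label{deux} (Size of the ratio on the line) If $\ell$ is concave, then $r_1(\ell)\leq88$. If $\ell(2t)\leq D\,\ell(t)$ for all $t$, then
\[\beta(\ell)/7\leq r_1(\ell)\leq(264+D^3)\,\beta(\ell).\]
\item\label{trois} (Higher dimensions) For every $d\geq2$,
\[\kappa_d(\ell)/1100\leq r_d(\ell)\leq400\,\kappa_d(\ell).\]
\end{enumerate}
\end{mthem}

On the line a cost may thus be concave at small distances and convex at large ones, but not the other way round. The ratio is finite for $\sqrt t+t^2$ and infinite for $\min(t^2,\sqrt t)$. It is finite for $\sqrt t+e^t-1$ and infinite for $\sqrt t+e^{t^2}-1$, although it equals $1$ for $e^{t^2}-1$.

\begin{cor}\label{cor:main}
Let $d\geq2$.
\begin{enumerate}
\item[(i)] For every $p\in]0,1[$ we have $r_1(t^p)\leq88$, while
\[\frac1{1100}\,\frac{d^{p/2}}{1-p}\leq r_d(t^p)\leq400\,\frac{d^{p/2}}{1-p}.\]
\item[(ii)] The ratio $r_d(\ell)$ is finite if and only if there are $p<1$ and $C<\infty$ such that $\ell(\lambda t)\leq C\lambda^p\ell(t)$ for all $\lambda\geq1$ and $t>0$.
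\end{enumerate}
\end{cor}

The line is therefore the only Euclidean space on which simultaneous simulation survives the limit $p\to1^-$. Unlike in the convex case, the coupling has to vary with $p$ (Proposition \ref{pro:nocommon}).

Section \ref{sec:hier} defines the couplings used for all the upper bounds. They are applied to the line in Section \ref{sec:line}, and the matching obstructions are found in Section \ref{sec:obs}. Section \ref{sec:high} treats dimensions $d\geq2$. The lower bounds all come from loops of measures along which the atoms are permuted. We assemble the proofs in Section \ref{sec:proof}. Section \ref{sec:rem} gives the origin of the tools and some comments.

\section{Definition of the hierarchical couplings}\label{sec:hier}

Let $S$ be a finite set and let $c:S\times S\to[0,\infty[$ vanish on the diagonal. For a function $\gamma$ of two variables, $T_\gamma$ denotes the optimal transport cost for $\gamma$.

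\begin{defi}
A \emph{hierarchy} on $S$ is a finite sequence of partitions, each refining the next, that goes from the singletons (level $0$) to $\{S\}$. Their elements are the \emph{blocks}. A set that occurs at several levels counts as a different block at each of them. The \emph{children} of a block $B$ of level $i\geq1$ are the blocks of level $i-1$ that it contains. For distinct children put $c_B(B',B'')=\max_{B'\times B''}c$, and put $c_B(B',B')=0$.

A \emph{rule} at $B$ is a family of random children $I_\alpha\sim\alpha$, indexed by the probability measures $\alpha$ on the children of $B$. A nonnegative function $\gamma_B$ of two children, zero on the diagonal, is a \emph{tariff} for the rule if
\[\E\,c_B(I_\alpha,I_{\alpha'})\leq T_{\gamma_B}(\alpha,\alpha')\qquad\text{for all }\alpha,\alpha'.\]
\end{defi}

\paragraph{The quantile rule}
Suppose that the children carry distinct integer labels and that $c_B(i,j)\leq\psi(|j-i|)$ for a convex function $\psi$. The quantile coupling of the labels is optimal for $\psi$. It is thus a rule with tariff $\psi(|j-i|)$.

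\paragraph{The rejection rule}
This rule is taken from \cite{KT}. Draw independent pairs $(J_n,V_n)$, where $J_n$ is a uniform child and $V_n$ is independent and uniform on $[0,1]$. Let $I_\alpha=J_n$ for the first $n$ with $V_n<\alpha(J_n)$. Then $I_\alpha\sim\alpha$. If $\tau$ is the total variation distance of $\alpha$ and $\alpha'$, both measures select the same $n$ with probability
\[\frac{\sum_j\min(\alpha(j),\alpha'(j))}{\sum_j\max(\alpha(j),\alpha'(j))}=\frac{1-\tau}{1+\tau}\geq1-2\tau.\]
Hence $2\Delta\one_{i\neq j}$ is a tariff whenever $c\leq\Delta$ on $B\times B$.

\medskip
Given a tariff at each block of positive level, define $\Gamma=\sum_B\Gamma_B$ on $S\times S$, where
\[\Gamma_B(x,y)=\begin{cases}\gamma_B(B_x,B_y)&\text{if }x,y\in B,\\ \max\gamma_B&\text{if exactly one of $x,y$ is in }B,\\0&\text{otherwise,}\end{cases}\]
and $B_x$ is the child of $B$ that contains $x$.

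\begin{lem}[Hierarchical coupling]\label{lem:hier}
Consider a hierarchy equipped with rules and tariffs. It may be chosen at random among countably many. There is a simultaneous coupling on $S$ such that
\[\E\,c(X_\mu,X_\nu)\leq\iint\E\,\Gamma(x,y)\,\dd\pi(x,y)\]
for all $\mu,\nu\in\p(S)$ and $\pi\in\ma(\mu,\nu)$.
\end{lem}
\begin{proof}
By conditioning we may assume that the hierarchy is fixed. Take the rules $I^B$ of the different blocks independent. If $\mu(B)>0$, let $\mu_B$ be the law that $\mu(\cdot\,|\,B)$ induces on the children of $B$. Start from $S$ and move from each block $B$ to its child $I^B_{\mu_B}$, until a singleton $\{X_\mu\}$ is reached. The descent visits $B$ with probability $\mu(B)$, so $X_\mu\sim\mu$.

Let $m_B$ and $M_B$ be the minimum and the maximum of $\mu(B)$ and $\nu(B)$. The event that both descents visit $B$ has probability at most $m_B$ and is independent of $I^B$. Looking at the block where the descents part, we obtain
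\[\E\,c(X_\mu,X_\nu)\leq\sum_{B:\,m_B>0}m_B\,T_{\gamma_B}(\mu_B,\nu_B).\]
The measure induced by $\pi|_{B\times B}/M_B$ on pairs of children has marginals at most $\mu_B$ and $\nu_B$. It can be completed to a transport plan by adding mass $1-\pi(B\times B)/M_B$. Therefore
\[m_B\,T_{\gamma_B}(\mu_B,\nu_B)\leq\iint_{B\times B}\gamma_B(B_x,B_y)\,\dd\pi+\bigl(M_B-\pi(B\times B)\bigr)\max\gamma_B.\]
As $M_B-\pi(B\times B)\leq\pi(B\times B^c)+\pi(B^c\times B)$, the right-hand side is at most $\iint\Gamma_B\,\dd\pi$.
\end{proof}

The next lemma allows us to work on finite sets only. Its growth assumption holds under condition (b) of the Main Theorem. It also holds for every \emph{doubling} cost, that is, when $\ell(2t)/\ell(t)$ is bounded.

\begin{lem}\label{lem:finite}
Let $\ell$ be a cost with $\ell(t+1)\leq C(1+\ell(t))$ for all $t$. If every finite subset of $\R^d$ carries a simultaneous coupling with ratio $r$, so does $\R^d$.
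\end{lem}
\begin{proof}
Let $\rho_n$ project onto $[-n,n]^d$ and then round the coordinates down to $n^{-1}\Z$. We have $\rho_n(x)\to x$, and $|\rho_n(y)-\rho_n(x)|\leq|y-x|+1$ for $n\geq\sqrt d$. By dominated convergence,
\[\limsup_nT_\ell\bigl((\rho_n)_\#\mu,(\rho_n)_\#\nu\bigr)\leq T_\ell(\mu,\nu).\]
Let $X^n_\mu$ be the variable attached to $(\rho_n)_\#\mu$ by a coupling with ratio $r$ on the range of $\rho_n$. For each finite set $A$ of measures, the laws of $(X^n_\mu)_{\mu\in A}$ are tight because their marginals converge. Take their limits along one fixed free ultrafilter. The limits are consistent, so Kolmogorov's theorem provides a family $(X_\mu)$ with $X_\mu\sim\mu$. It has ratio $r$ because the cost of a plan is lower semicontinuous for weak convergence.
\end{proof}

\section{Simultaneous couplings on the real line}\label{sec:line}

\subsection{Concave costs}

A function $\omega:[0,\infty[\to[0,\infty[$ with $\omega(0)=0$ is \emph{quasi-concave} if $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Concave functions are quasi-concave. Conversely, the least concave majorant of a quasi-concave $\omega$ is at most $2\omega$, because $\omega(x)\leq\omega(t)(1+x/t)$ for all $x,t>0$.

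We cut the scales into ranges on which $\omega$ is either almost constant or almost linear. The rejection rule handles a range of the first kind in one step, and the quantile rule does the same for the second kind. The lengths of the ranges then play no role.

\begin{pro}\label{pro:concave}
Let $\omega$ be quasi-concave and $S\subset\R$ finite. There is a simultaneous coupling on $S$ with $\E\,\omega(|X_\nu-X_\mu|)\leq88\,T_\omega(\mu,\nu)$ for all $\mu,\nu\in\p(S)$.
\end{pro}
\begin{proof}
We may assume that $S$ has at least two points and that $\omega$ is not identically zero, hence positive on $]0,\infty[$. Beyond $R=\diam(S)$ we replace $\omega(t)$ by $\omega(R)\sqrt{t/R}$. The function remains quasi-concave, it tends to infinity, and $q(t)=\omega(t)/t$ tends to zero.

\emph{The scales.} Let $L_0$ be the smallest distance between two points of $S$. For $i\geq1$ let $L_i$ be the smallest of the numbers $2L_{i-1},4L_{i-1},\ldots$ such that
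\begin{equation}\label{eq:scales}
\omega(L_i)\geq2\,\omega(L_{i-1})\quad\text{and}\quad q(L_i)\leq q(L_{i-1})/2.
\end{equation}
One of these inequalities fails at $L_i/2$. Moreover $\omega(L_i)\leq2\omega(L_i/2)$ and $q(L_i)\geq q(L_i/2)/2$. So either $\omega(L_i)\leq4\omega(L_{i-1})$, and we call the level $i$ \emph{flat}, or else $q(L_{i-1})\leq4q(L_i)$, and we call it \emph{linear}.

\emph{The hierarchy.} Choose $U_i$ uniform on $[0,L_i[$ in such a way that $U_i\equiv U_{i-1}$ modulo $L_{i-1}$. The blocks of level $i$ are the nonempty traces on $S$ of the intervals $U_i+[kL_i,(k+1)L_i[$, labelled by $k\in\Z$. Almost surely some level has a single block, and we stop there.

Take $c(x,y)=\omega(|y-x|)$. At a flat level we use the rejection rule, with tariff $2\omega(L_i)$ off the diagonal. At a linear level we use the quantile rule. If the labels of two children differ by $k\geq1$, then $c_B\leq\omega((k+1)L_{i-1})\leq2k\,\omega(L_{i-1})$, and we take this last expression as the tariff. Since $k<L_i/L_{i-1}$, it is at most $2L_iq(L_{i-1})\leq8\omega(L_i)$. At both kinds of level we thus have
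\begin{equation}\label{eq:tariff}
\gamma_B\leq8\,\omega(L_i)\quad\text{and}\quad\gamma_B\leq8k\,\omega(L_{i-1}),
\end{equation}
where $k$ is the difference of the labels.

\emph{The estimate.} Let $x,y\in S$ be at distance $t>0$, and let $j$ satisfy $L_j\leq t<L_{j+1}$. The difference $k_i$ between the labels of their blocks of level $i$ has mean $t/L_i$. We split $\E\,\Gamma(x,y)$ into four parts. We bound them with \eqref{eq:tariff}, and \eqref{eq:scales} makes the series geometric.
\begin{itemize}
\item The levels $i\leq j$ contribute at most $\sum_{i\leq j}16\,\omega(L_i)\leq32\,\omega(t)$.
\item The blocks of level $i\geq j+1$ that contain exactly one of the two points exist only if $k_i\geq1$. They contribute at most $\sum_{i\geq j+1}16\,t\,q(L_i)\leq32\,\omega(t)$.
\item The blocks of level $i\geq j+2$ that contain both points contribute at most $\sum_{i\geq j+2}8\,t\,q(L_{i-1})\leq16\,\omega(t)$.
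\item Consider a block of level $j+1$ that contains both points. If the level is flat, it contributes at most $2\omega(L_{j+1})\leq8\omega(L_j)\leq8\,\omega(t)$. If the level is linear, its mean contribution is at most $2t\,q(L_j)\leq8t\,q(L_{j+1})\leq8\,\omega(t)$.
\end{itemize}
Hence $\E\,\Gamma(x,y)\leq88\,\omega(t)$, and Lemma \ref{lem:hier} applies.
\end{proof}

\subsection{Costs with a concave and a convex part}

\begin{lem}\label{lem:two}
Let $L>0$, let $\omega$ be quasi-concave and let $\psi$ be convex. Assume that $\ell(t)\leq\omega(t)$ for $t\leq L$ and $\ell(t+L)\leq\psi(t)$ for $t\geq L$. Then every finite $S\subset\R$ carries a simultaneous coupling with $\E\,\ell(|X_\nu-X_\mu|)\leq T_f(\mu,\nu)$, where
\[f(t)=\begin{cases}264\,\omega(t)+\frac tL\psi(L)&\text{if }t\leq L,\\176\,\omega(L)+\psi(t+L)&\text{if }t>L.\end{cases}\]
\end{lem}
\begin{proof}
We use a hierarchy with one intermediate level, cut out by a uniformly shifted grid of mesh $L$. At the top we use the quantile rule. Its tariff is $\psi(kL)$, because $\ell((k+1)L)\leq\psi(kL)$ for $k\geq1$. In each intermediate block we use the coupling of Proposition \ref{pro:concave} as a rule, with tariff $88\,\omega(|y-x|)\leq88\,\omega(L)$.

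For two points at distance $t$ whose labels differ by $k$,
\[\Gamma\leq\psi(kL)+88\,\omega(t)\one_{k=0}+176\,\omega(L)\one_{k\geq1}.\]
If $t\leq L$, then $k$ is a Bernoulli variable of mean $t/L$, and $\frac tL\omega(L)\leq\omega(t)$. If $t>L$, then $L\leq kL\leq t+L$. In both cases $\E\,\Gamma\leq f(t)$.
\end{proof}

\begin{pro}\label{pro:suff}
Each of the conditions (a) and (b) of the Main Theorem implies $r_1(\ell)<\infty$.
\end{pro}
\begin{proof}
Under (a) the quantile coupling works. Assume (b), with $\ell$ equivalent to $\omega_0+\psi_0$, where $\omega_0$ is concave and $\psi_0$ is convex. If $\omega_0=0$ we are in case (a). If $\psi_0=0$ we apply Proposition \ref{pro:concave} and Lemma \ref{lem:finite}.

Suppose that neither function is zero. On $[0,1]$ we have $\psi_0(t)\leq t\psi_0(1)$ and $\omega_0(t)\geq t\omega_0(1)$ with $\omega_0(1)>0$. So $\ell$ is equivalent to $\omega_0$ there. On $[1,\infty[$ we have $\omega_0(t)\leq t\omega_0(1)$, while $\psi_0$ eventually grows at least linearly. So $\ell(t)$ is equivalent to $\psi_0(t)+t$ there, and by (b) the same is true of $\ell(t+1)$. For $C$ large, Lemma \ref{lem:two} therefore applies with $L=1$, $\omega=C\omega_0$ and $\psi(t)=C(\psi_0(t)+t)$. The same comparisons show that $f$ is at most a constant times $\ell$. We conclude with Lemma \ref{lem:finite}.
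\end{proof}

For the quantitative statement we need a canonical choice of the two parts. Set
\[s_-(t)=\inf_{]0,t]}s,\qquad s_+(t)=\inf_{[t,\infty[}s,\qquad\ell_\pm(t)=t\,s_\pm(t),\qquad\ell_\pm(0)=0.\]
On $]0,\infty[$ the functions $s_\pm$ are continuous, $s_-$ is nonincreasing and $s_+$ is nondecreasing. The formula $\ell_-(t)=\inf_{\lambda\geq1}\lambda\ell(t/\lambda)$ shows that $\ell_-$ is quasi-concave. The formula $\ell_+(t)=\inf_{\lambda\geq1}\ell(\lambda t)/\lambda$ shows that $\ell_+$ inherits any doubling constant of $\ell$. When $\beta=\beta(\ell)$ is finite, its definition gives
\begin{equation}\label{eq:beta}
\max(\ell_-,\ell_+)\leq\ell\leq\beta\max(\ell_-,\ell_+).
\end{equation}

\begin{pro}\label{pro:doubling}
If $\ell(2t)\leq D\ell(t)$ for all $t$, then $r_1(\ell)\leq(264+D^3)\beta(\ell)$.
\end{pro}
\begin{proof}
Assume $\beta<\infty$. Put $\omega=\beta\ell_-$ and $\psi(t)=\beta\int_0^{4t}s_+$. The function $\psi$ is convex and
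\[\beta\ell_+(2t)\leq\psi(t)\leq\beta\ell_+(4t)\leq\beta D^2\ell_+(t).\]
If $s_-\leq s_+$ everywhere, then $\ell\leq\psi\leq\beta D^2\ell$ by \eqref{eq:beta}, and the quantile coupling has ratio $\beta D^2$. If $s_-\geq s_+$ everywhere, then $\ell\leq\omega\leq\beta\ell$, and Proposition \ref{pro:concave} gives the ratio $88\beta$ on finite sets.

Otherwise $s_-(L)=s_+(L)$ for some $L>0$. Then $\ell\leq\omega$ on $[0,L]$. For $t\geq L$ we have $\ell(t+L)\leq\ell(2t)\leq\beta\ell_+(2t)\leq\psi(t)$. So Lemma \ref{lem:two} applies. For $t\leq L$,
\[\tfrac tL\psi(L)\leq\beta D^2\,t\,s_+(L)=\beta D^2\,t\,s_-(L)\leq\beta D^2\ell(t),\]
and for $t>L$ we have $\psi(t+L)\leq\psi(2t)\leq\beta D^3\ell(t)$. Hence $f\leq(264+D^3)\beta\ell$. In the last two cases Lemma \ref{lem:finite} finishes the proof.
\end{proof}

\section{Obstructions on the real line}\label{sec:obs}

Until the end of \S\ref{ss:fast}, $(X_\mu)$ is a simultaneous coupling on $\R$ with ratio $r<\infty$ for $\ell$. Note that $r\geq1$.

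\subsection{Sliding an arithmetic progression}

Fix a step $a>0$ and an integer $N\geq1$. For $w\in\R$ let $\mu_w$ be uniform on $\{w,w+a,\ldots,w+(N-1)a\}$. Write $X_{\mu_w}=w+aI_w$, so that the index $I_w$ is uniform on $\{0,\ldots,N-1\}$.

These measures can be transported onto each other in two ways. The translation gives $T_\ell(\mu_w,\mu_{w+h})\leq\ell(h)$ for $h\geq0$. For $u\geq0$ we can also go from $\mu_0$ to $\mu_{u+a}$ by sending the atom $0$ to $u+Na$ and translating the other atoms by $u$. This costs at most $\ell(u)+\ell(u+Na)/N$. On the event $\{I_0=I_{u+a}\}$, the two variables are at distance $u+a$. Given $v\geq u+a$, the choice $N=\lfloor(v-u)/a\rfloor\geq(v-u)/(2a)$ therefore yields
\begin{equation}\label{eq:belt}
\P(I_0=I_{u+a})\,\ell(u+a)\leq r\Bigl(\ell(u)+\frac{2a\,\ell(v)}{v-u}\Bigr).
\end{equation}
We shall use translations to show that the index is unlikely to change.

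\begin{pro}\label{pro:three}
We have $\beta(\ell)\leq7r$.
\end{pro}
\begin{proof}
Let $0<t_1\leq t_2\leq t_3$. If $t_3<2t_2$, then $s(t_2)\leq2s(t_3)$ and there is nothing to prove. Otherwise \eqref{eq:belt} with $u=0$, $a=2t_2$ and $v=t_3$ gives
\[\P(I_0=I_a)\leq4r\,s(t_3)/s(t_2).\]
Now go from $0$ to $a$ in $M=\lceil a/t_1\rceil\leq3t_2/t_1$ equal steps, of length $h\leq t_1$. If $I_w\neq I_{w+h}$, the two variables are at distance at least $a-h\geq t_2$. By Markov's inequality this has probability at most $r\ell(t_1)/\ell(t_2)$. Summing over the steps,
\[\P(I_0\neq I_a)\leq3r\,s(t_1)/s(t_2).\]
The two probabilities add up to $1$, so $s(t_2)\leq3r\,s(t_1)+4r\,s(t_3)$.
\end{proof}

\subsection{Costs with fast growth}\label{ss:fast}

Without the doubling condition there is a second obstruction. If $\ell$ is steep after $u$, the index can hardly increase during a translation by $u$. Since its mean is fixed, it can hardly decrease either.

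\begin{lem}[Rigidity]\label{lem:rigid}
Let $u,\sigma>0$. Assume that $\ell(x)\geq\sigma(x-u)$ on $[u,u+Na]$ and that $40r\ell(u)/\sigma\leq a\leq2u$. Then $\P(I_0=I_a=I_{u+a})\geq1/2$.
\end{lem}
\begin{proof}
Let $w\in\R$ and $h\in\{u,u-a/2\}$. The variable $Z=I_{w+h}-I_w$ is integer valued and centred, and $X_{\mu_{w+h}}-X_{\mu_w}=h+aZ$. If $Z\geq1$, then $u+aZ/2\leq h+aZ\leq u+Na$. It follows that $\frac{\sigma a}2\E Z^+\leq r\ell(h)\leq r\ell(u)$, whence
\[\P(Z\neq0)\leq\E|Z|=2\,\E Z^+\leq\frac{4r\ell(u)}{\sigma a}\leq\frac1{10}.\]
We apply this to the five consecutive pairs of the sequence $0$, $u$, $a/2$, $u+a/2$, $a$, $u+a$.
\end{proof}

Let $\phi$ be the greatest convex minorant of $\ell$ on $[0,\infty[$.

\begin{pro}\label{pro:sum}
We have $\ell\leq420\,r^2\max(\ell_-,\phi)$. In particular $\ell$ is equivalent to the sum of a concave and a convex function.
\end{pro}
\begin{proof}
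Let $\phi_n$ be the greatest convex minorant of $\ell$ on $[0,n]$. As $\phi_n$ decreases to $\phi$, it suffices to prove the inequality at a point $t\in]0,n[$ with $\phi_n$ in place of $\phi$. We may assume $\phi_n(t)<\ell(t)$. There are then $0\leq u<t<v\leq n$ such that $\phi_n$ is affine on $[u,v]$ and equals $\ell$ at $u$ and $v$. Let $\sigma$ be its slope there.

If $u=0$, then $\phi_n(t)=t\,s(v)\geq\ell_+(t)$. The inequality follows from \eqref{eq:beta} and Proposition \ref{pro:three}.

Suppose $u>0$. Since $\phi_n$ is convex and vanishes at $0$, we have $\sigma\geq\max(s(u),s(v))>0$. Set
\[a=\max\bigl(t-u,\;40r\ell(u)/\sigma\bigr).\]
From $\phi_n(t)=\ell(u)+\sigma(t-u)$ we get $\ell(u)\leq\phi_n(t)$ and $\sigma a\leq40r\,\phi_n(t)$. At least one of the following cases occurs.

\emph{Case 1: $a>2u$.} Then $t\leq u+a\leq3a/2$. Proposition \ref{pro:three} applied to $u,t,v$ gives $\ell(t)\leq7r\sigma t\leq420\,r^2\phi_n(t)$.

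\emph{Case 2: $u+a>v$.} Then $\ell(t)\leq\ell(v)\leq\ell(u)+\sigma a\leq41r\,\phi_n(t)$.

\emph{Case 3: $a\leq2u$ and $u+a\leq v$.} Take $N=\lfloor(v-u)/a\rfloor$. On $[u,v]$ we have $\ell(x)\geq\phi_n(x)\geq\sigma(x-u)$, so Lemma \ref{lem:rigid} applies. By \eqref{eq:belt} and the identity $\ell(v)=\ell(u)+\sigma(v-u)$,
\[\ell(t)\leq\ell(u+a)\leq2r\bigl(3\ell(u)+2\sigma a\bigr)\leq166\,r^2\phi_n(t).\]

This proves the inequality. As $\ell_-$ and $\phi$ are at most $\ell$, the cost is equivalent to $\ell_-+\phi$. Finally $\ell_-$ is equivalent to its least concave majorant.
\end{proof}

\begin{pro}\label{pro:exp}
If $\sup_{t\geq1}\ell(t+1)/\ell(t)=\infty$, then $\ell$ is equivalent to $\phi$.
\end{pro}
\begin{proof}
The cost is not doubling, so it is not equivalent to $\ell_-$. By Proposition \ref{pro:sum}, $\phi$ is not identically zero. It therefore grows at least linearly at infinity. Since $\ell_-(t)\leq t\ell(1)$ for $t\geq1$, the same proposition provides $t_0\geq1$ and $C$ such that $\phi\leq\ell\leq C\phi$ on $[t_0,\infty[$.

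Let $\phi'$ be the right derivative. If $\phi'/\phi$ were bounded on $[t_0,\infty[$, so would be $\phi(t+1)/\phi(t)$, contrary to the assumption. Hence for every $a\in]0,1]$ there is $u\geq t_0$ such that $\sigma=\phi'(u)$ satisfies $40r\ell(u)/\sigma\leq a$. By convexity $\ell(x)\geq\sigma(x-u)$ for all $x\geq u$. Lemma \ref{lem:rigid} with $N=\lfloor1/a\rfloor$ gives $\P(I_0=I_a)\geq1/2$. Then \eqref{eq:belt}, used with $0$ and $1$ in place of $u$ and $v$, yields $s(a)\leq4r\ell(1)$. Consequently $\ell_-(t)\leq4r\ell(1)\,t$ for all $t$.

If $\ell_-=0$, Proposition \ref{pro:sum} gives the result. Otherwise $s$ is bounded away from zero near $0$. It is also bounded away from zero near infinity, because $\phi\neq0$. Thus $\inf s>0$. Since $\phi(t)\geq t\inf s$, the function $\ell_-$ is at most a constant times $\phi$. Proposition \ref{pro:sum} again gives the result.
\end{proof}

\subsection{The coupling must depend on the exponent}

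\begin{pro}\label{pro:nocommon}
Let $p\in]0,1[$. No simultaneous coupling on $\R$ has a finite ratio both for $t^p$ and for $t$. Moreover, none has the same finite ratio for all the exponents in $]0,1[$.
\end{pro}
\begin{proof}
We only use finitely supported measures. For these, a ratio valid for all exponents below $1$ passes to the exponent $1$. So it is enough to refute a ratio $r$ for both $t^p$ and $t$ on such measures.

Choose an integer $N\geq2$ with $2rN^{p-1}\leq1/2$, and put $a_j=(4N)^j$. Fix $n\geq1$. For $w\in\Z$ let $\mu_w$ be uniform on the points $w+\sum_{j=1}^ni_ja_j$, with digits $i_j\in\{0,\ldots,N-1\}$, and write $X_w$ for $X_{\mu_w}$. The digits of rank below $j$ contribute at most $a_j/3$.

We can go from $\mu_w$ to $\mu_{w+a_j}$ by moving only the points with $i_j=0$, over the distance $Na_j$. By Markov's inequality for the cost $t^p$,
\[\P\bigl(|X_{w+a_j}-X_w|\geq a_j/2\bigr)\leq2^prN^{p-1}\leq1/2.\]
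If $X_w$ and $X_{w+a_j}$ have the same digits of rank $j$ and above, they are at distance at least $2a_j/3$. So with probability at least $1/2$, one of these digits changes during one of the $a_j$ unit steps from $w$ to $w+a_j$. At such a step the variable moves by at least $2a_j/3-1\geq a_j/2$.

Let $W$ be an independent uniform element of $\{0,\ldots,a_n-1\}$ and $J=|X_{W+1}-X_W|$. Since $a_j$ divides $a_n$, we have shown that $\P(J\geq a_j/2)\geq1/(2a_j)$ for $1\leq j\leq n$. The ratio for the cost $t$ now gives
\[r\geq\E J\geq\sum_{j=1}^n\frac1{2a_j}\cdot\frac{a_j-a_{j-1}}2\geq\frac n5,\]
which is false for large $n$.
\end{proof}

\section{The ratio in dimension two and higher}\label{sec:high}

In this section $d\geq2$ and $H(u)=\int_u^\infty\ell(v)v^{-2}\,\dd v$. Since $\ell$ is nondecreasing, $\ell(u)\leq uH(u)$.

\subsection{Upper bound}

\begin{pro}\label{pro:upper}
We have $r_d(\ell)\leq384\,\kappa_d(\ell)$.
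\end{pro}
\begin{proof}
Assume $\kappa=\kappa_d(\ell)<\infty$. Then $\ell(\sqrt d\,t)\leq\kappa\ell(t)$, so $\ell$ is doubling. By Lemma \ref{lem:finite} it suffices to treat a finite set $S$ with at least two points.

\emph{The partitions.} We use the random partition of \cite{CCGGP}. Given $L>0$, draw independent uniform centres in a cube that contains the $L$-neighbourhood of $S$. Assign each point to the first centre within distance $L/2$ of it. The cells have diameter at most $L$. Two points at distance $t$ are separated only if the first centre that falls in the union of their balls misses the intersection. Let $v_d$ be the volume of the unit ball. The symmetric difference of the balls has volume at most $2t\,v_{d-1}(L/2)^{d-1}$, and $v_{d-1}/v_d\leq\sqrt{(d+1)/(2\pi)}\leq\sqrt d/2$. The probability of separation is therefore at most $2\sqrt d\,t/L$.

\emph{The scales.} Fix powers of two $L_0$ and $L_*$, the first below all the distances between distinct points of $S$ and the second above $\diam(S)$. While $L_i<L_*$, let $L_{i+1}$ be the largest power of two in $[2L_i,L_*]$ with $\ell(L_{i+1})\leq2\ell(L_i)$, or $2L_i$ if there is none. The sequence ends at some $L_I=L_*$. By maximality, $\ell(L_{i+2})\geq2\ell(L_i)$ whenever $i+2\leq I$.

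\emph{The estimate.} Draw independent partitions at the scales $L_0,\ldots,L_{I-1}$. The level $i<I$ of the hierarchy is the common refinement of those of index at least $i$, and the level $I$ is $\{S\}$. We use the rejection rule everywhere, with tariff $2\ell(L_i)$ at level $i$.

Let $x,y\in S$ be at distance $t>0$. Put $u=\sqrt d\,t$ and $g(L)=\ell(L)\min(1,u/L)$. The level $i+1$ contributes to $\Gamma(x,y)$ only if the points are separated at level $i$. Its mean contribution is thus at most $4\ell(L_{i+1})\min(1,4u/L_i)$. This is at most $32g(L_{i+1})$ if $L_{i+1}=2L_i$, and at most $32g(L_i)$ otherwise. Furthermore
\[\sum_{L_i\leq u}g(L_i)\leq4\ell(u)\leq4uH(u),\qquad\sum_{L_i>u}g(L_i)\leq2u\sum_{L_i>u}\int_{L_i}^{2L_i}\frac{\ell(v)}{v^2}\,\dd v\leq2uH(u).\]
Hence $\E\,\Gamma(x,y)\leq64\cdot6\,uH(u)\leq384\,\kappa\,\ell(t)$, and Lemma \ref{lem:hier} applies.
\end{proof}

\subsection{Lower bound}

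In the plane, a half-turn brings the uniform measure on two antipodal points back to itself and exchanges the atoms. The random variable must jump from one atom to the other on the way. We mount $n$ such pairs on each other like epicycles, which forces jumps of $n$ different sizes. The $n$ half-turns are different motions, so their costs cannot be added directly. Once the atoms are rounded to a lattice, however, all the motions consist of the same elementary moves, and the costs do add up. To obtain the factor $\sqrt d$ we replace the antipodal pair by a code.

\begin{pro}\label{pro:lower}
If a simultaneous coupling on $\R^d$ has ratio $r$ for $\ell$, then $\kappa_d(\ell)\leq1100\,r$.
\end{pro}

After a dilation of the space it suffices to prove
\begin{equation}\label{eq:goal}
\sqrt d\,H(\sqrt d)\leq1100\,r\,\ell(1).
\end{equation}
We set $m=\lfloor d/2\rfloor\geq d/3$ and work in $\mathbf C^m=\R^{2m}\subset\R^d$.

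\paragraph{The code}
Let $G$ be a maximal linear subspace of $\F_2^m$ whose nonzero elements all have at least $m/4$ nonzero coordinates. By maximality, every coset of $G$ contains a word with fewer than $m/4$ nonzero coordinates. By Hoeffding's inequality there are at most $2^me^{-m/8}$ such words. Hence $|G|\geq e^{m/8}$ and $\dim G\geq m/6$.

\paragraph{The measures}
Fix $n\geq1$ and put $L_j=8^j\sqrt m/2$ for $j\geq0$. For angles $\theta=(\theta_{jk})\in(\R/2\pi\Z)^{n\times m}$ and $g=(g_1,\ldots,g_n)\in G^n$, let
\[y_g(\theta)=\Bigl(\sum_{j=1}^n8^j(-1)^{g_{jk}}e^{\mathrm i\theta_{jk}}\Bigr)_{1\leq k\leq m}\in\mathbf C^m.\]
If $j$ is the largest index with $g_j\neq g'_j$, then
\[|y_g(\theta)-y_{g'}(\theta)|\geq8^j\sqrt m-2\sqrt m\sum_{1\leq i<j}8^i\geq\tfrac57\,8^j\sqrt m.\]

Let $U\in[0,1[^{2m}$. A family $z=(z_g)_{g\in G^n}$ of points of $\Z^{2m}$ is a \emph{rounding} of $(\theta,U)$ if all the real coordinates of the vectors $y_g(\theta)+U-z_g$ lie in $[0,1]$. Taking integer parts gives one rounding, which we denote by $z(\theta,U)$. Since $\frac578^j-\sqrt2\geq\frac128^j$ for $j\geq1$, two roundings $z,z'$ of the same $(\theta,U)$ satisfy
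\begin{equation}\label{eq:sep}
g_j\neq g'_j\quad\Longrightarrow\quad|z_g-z'_{g'}|\geq L_j.
\end{equation}
In particular the points of a rounding $z$ are distinct. Let $\mu_z$ be the uniform measure on them. Define the random index $\Lambda(z)\in G^n$ by $X_{\mu_z}=z_{\Lambda(z)}$. There are finitely many roundings in total, so all these indices are defined outside one null set. We write $\Lambda_j(\theta,U)$ for the $j$-th component of $\Lambda(z(\theta,U))$.

From now on $\theta$ and $U$ are uniform, and $\theta$, $U$ and the coupling are independent. We denote by $e_{jk}$ the coordinate vectors in the space of angles.

\begin{lem}[Half-turns change the index]\label{lem:turn}
For every $j\in\{1,\ldots,n\}$,
\[\sum_{k=1}^m\P\bigl(\Lambda_j(\theta+\pi e_{jk},U)\neq\Lambda_j(\theta,U)\bigr)\geq\frac m6.\]
\end{lem}
\begin{proof}
Fix all the random variables. For $b\in\F_2^m$ put $\varphi(b)=\Lambda_j(\theta+\pi\sum_kb_ke_{jk},U)$. Adding $h\in G$ to $b$ relabels the points by $g_j\mapsto g_j+h$. It leaves the measure unchanged, and hence also the selected point. So $\varphi(b+h)=\varphi(b)+h$, and every fibre of $\varphi$ has $2^m/|G|$ elements.

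The edge-isoperimetric inequality of the cube \cite{Har} states that at least $|A|\log_2(2^m/|A|)$ edges leave a nonempty set $A\subset\F_2^m$. We sum it over the fibres. It follows that, for at least $2^m\dim G$ pairs $(b,k)$, flipping the $k$-th coordinate of $b$ changes $\varphi(b)$. We take expectations and use the translation invariance of the law of $\theta$.
\end{proof}

\paragraph{The elementary moves}
Let $\alpha\in\{1,\ldots,2m\}$ be a real coordinate, belonging to the $k$-th complex coordinate. The function $y_g^\alpha$ depends on $g$ only through the column $(g_{1k},\ldots,g_{nk})$. We partition $G^n$ into \emph{$\alpha$-classes} according to this column, and write $y_C^\alpha$ for the function attached to a class $C$.

Given $\alpha$, $C$, $\theta$ and $U$, define $U'$ by replacing $U_\alpha$ with the number of $[0,1[$ that makes $y_C^\alpha(\theta)+U'_\alpha$ an integer. Let $z^+=z(\theta,U')$. Let $z^-$ be obtained from $z^+$ by subtracting $1$ from the coordinate $\alpha$ of the points indexed by $C$. Both are roundings of $(\theta,U')$. The length of the corresponding jump,
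\[J_{\alpha,C}(\theta,U)=|X_{\mu_{z^+}}-X_{\mu_{z^-}}|,\]
does not depend on $U_\alpha$. We have $T_\ell(\mu_{z^-},\mu_{z^+})\leq\ell(1)\,|C|/|G|^n$, and the $\alpha$-classes partition $G^n$. Therefore
\begin{equation}\label{eq:budget}
\frac1{2m}\sum_{\alpha,C}\E\,\ell(J_{\alpha,C})\leq r\,\ell(1).
\end{equation}

\begin{lem}[Jumps of every size]\label{lem:jumps}
For every $j\in\{1,\ldots,n\}$,
\[\frac1{2m}\sum_{\alpha,C}\P(J_{\alpha,C}\geq L_j)\geq\frac{8^{-j}}{12\pi}.\]
\end{lem}
\begin{proof}
Fix $k$ and follow the half-turn $\theta(\tau)=\theta+\tau e_{jk}$, $\tau\in[0,\pi]$. Only the two real coordinates $\alpha$ of the $k$-th plane vary. For these, call $\tau$ a \emph{crossing time} of $(\alpha,C)$ if $y_C^\alpha(\theta(\tau))+U_\alpha\in\Z$. The rounding $z(\theta(\tau),U)$ changes only at crossing times.

The functions $\tau\mapsto y_C^\alpha(\theta(\tau))$ are nonconstant sinusoids. So the crossing times are finite in number, and almost surely none is an endpoint or a critical point of its sinusoid. We claim that almost surely no two pairs $(\alpha,C)\neq(\alpha',C')$ share a crossing time. If $\alpha\neq\alpha'$, each crossing time of the first pair excludes a single value of $U_{\alpha'}$. If $\alpha=\alpha'$, the difference $y_C^\alpha-y_{C'}^\alpha$ is a nonconstant analytic function of $\theta$. Almost surely it is not an integer at $\tau=0$. It is then an integer for finitely many $\tau$ only, and each of these excludes a single value of $U_\alpha$. This proves the claim.

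At a crossing time $\tau$ of $(\alpha,C)$, the rounding thus passes from $z^-$ to $z^+$ or conversely, where $z^\pm$ are those attached to $(\alpha,C,\theta(\tau),U)$. If $\Lambda_j$ changes at this time, then $J_{\alpha,C}(\theta(\tau),U)\geq L_j$ by \eqref{eq:sep}.

Let $\chi(\tau)$ be the indicator of this last inequality. It does not depend on $U_\alpha$. Integrating in $U_\alpha$ alone, the change of variables formula (Banach's indicatrix formula) gives
\[\int_0^1\sum_{\tau\text{ crossing time of }(\alpha,C)}\chi(\tau)\,\dd U_\alpha=\int_0^\pi\chi(\tau)\Bigl|\frac{\dd}{\dd\tau}y_C^\alpha(\theta(\tau))\Bigr|\,\dd\tau\leq8^j\int_0^\pi\chi(\tau)\,\dd\tau.\]
Since $\theta(\tau)$ is uniform for each $\tau$, we obtain
\[\P\bigl(\Lambda_j(\theta+\pi e_{jk},U)\neq\Lambda_j(\theta,U)\bigr)\leq\pi\,8^j\sum_{\alpha\text{ in plane }k}\ \sum_C\P(J_{\alpha,C}\geq L_j).\]
We sum over $k$ and apply Lemma \ref{lem:turn}.
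\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:lower}]
Put $\lambda_j=\ell(L_j)$ for $j\geq1$ and $\lambda_0=0$. For every $J\geq0$ we have $\ell(J)\geq\sum_{j=1}^n(\lambda_j-\lambda_{j-1})\one_{J\geq L_j}$. By \eqref{eq:budget} and Lemma \ref{lem:jumps},
\begin{equation}\label{eq:finite}
r\,\ell(1)\geq\frac1{12\pi}\sum_{j=1}^n8^{-j}(\lambda_j-\lambda_{j-1})\geq\frac7{96\pi}\sum_{j=1}^n8^{-j}\ell(L_j).
\end{equation}
On the other hand,
\[L_0H(L_0)\leq L_0\sum_{j\geq1}\ell(L_j)\Bigl(\frac1{L_{j-1}}-\frac1{L_j}\Bigr)=7\sum_{j\geq1}8^{-j}\ell(L_j).\]
Letting $n\to\infty$, we find $L_0H(L_0)\leq96\pi\,r\,\ell(1)$. Finally $L_0\leq\sqrt d\leq2\sqrt3\,L_0$ and $H$ is nonincreasing. Since $192\sqrt3\,\pi<1100$, this gives \eqref{eq:goal}.
\end{proof}

\section{Completion of the proofs}\label{sec:proof}

\begin{proof}[Proof of the Main Theorem]
The three items are obtained as follows.
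\begin{itemize}
\item In item \ref{un}, the conditions are sufficient by Proposition \ref{pro:suff}. Conversely, let $r_1(\ell)$ be finite. If $\sup_{t\geq1}\ell(t+1)/\ell(t)$ is finite, then (b) holds by Proposition \ref{pro:sum}. If it is infinite, then (a) holds by Proposition \ref{pro:exp}.
\item In item \ref{deux}, the bound for concave costs follows from Proposition \ref{pro:concave} and Lemma \ref{lem:finite}. The two-sided bound consists of Propositions \ref{pro:doubling} and \ref{pro:three}.
\item Item \ref{trois} consists of Propositions \ref{pro:upper} and \ref{pro:lower}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
A direct computation gives $\kappa_d(t^p)=d^{p/2}/(1-p)$, whence (i). The same computation shows that the condition in (ii) makes $\kappa_d(\ell)$ finite.

Conversely, let $\kappa=\kappa_d(\ell)<\infty$. Recall that $\ell(\sqrt d\,t)\leq\kappa\ell(t)$. Splitting the integral at $\sqrt d\,t$, we get
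\[s(t)\leq H(t)\leq\frac{\ell(\sqrt d\,t)}t+H(\sqrt d\,t)\leq2\kappa\,s(t)=-2\kappa\,tH'(t).\]
So $t^{1/(2\kappa)}H(t)$ is nonincreasing, and $s(\lambda t)\leq2\kappa\,\lambda^{-1/(2\kappa)}s(t)$ for $\lambda\geq1$. This is the condition in (ii), with $p=1-1/(2\kappa)$.
\end{proof}

\section{Comments on the literature and open questions}\label{sec:rem}

\begin{rem}[Origin of the tools]
Descending through nested partitions with the rejection rule goes back to Kleinberg and Tardos \cite{KT}. Charikar \cite{Cha} observed that this couples all measures with controlled transport costs. Li and Anantharam \cite{LA} use a related sequential construction, and their upper bound for power costs in dimension $d\geq2$ has a better constant than ours. Quantiles inside random intervals appear in \cite{CKNZ}. The choice of scales \eqref{eq:scales} is the usual discretization of a quasi-concave function in interpolation theory, see \cite{BK}. What Proposition \ref{pro:concave} adds is the choice between the two rules at each of these scales.

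Lower bounds from cycles of measures are used in \cite[Section 6]{LA}. Uniform measures on the cosets of a good code were used by Khot and Naor \cite{KN} to show that transport distances on the cube embed badly in $L^1$. Our code is the Gilbert--Varshamov one. Counting crossings with the Banach indicatrix is the device by which the marginals of the excursion coupling are identified in \cite{Jui}.
\end{rem}

\begin{rem}[The distance cost on grids]
The measures that lead to \eqref{eq:finite} live on a grid of side $3\cdot8^n$. For $\ell(t)=t$ on $\{0,\ldots,M\}^d$ with $d\geq2$ and $M\geq24$, every simultaneous coupling therefore has ratio at least an absolute constant times $\sqrt d\log M$. This matches the upper bound of \cite{LA}.

A simultaneous coupling yields an embedding of the transport distance into $L^1$. For such embeddings of planar grids, Naor and Schechtman \cite{NS} proved a lower bound of order $\sqrt{\log M}$. The logarithmic order is obtained in \cite{GORY}. For power costs in a fixed dimension, the order $1/(1-p)$ in Corollary \ref{cor:main} can also be deduced from that result. Our argument is independent of it and says nothing about general embeddings.
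\end{rem}

\begin{rem}[Labeling problems]\label{rem:label}
Attach a probability measure to each vertex of a weighted graph, and sample all the vertices from one simultaneous coupling with ratio $r$. The mean cost of the edges is at most $r$ times the sum of the pairwise optimal costs. This is a rounding procedure for the linear relaxation of the labeling problem studied in \cite{CKNZ}, where the factor $2+\sqrt2$ is obtained for the truncated distance. Proposition \ref{pro:concave} bounds the integrality gap by $88$ for every concave function of the distance on the line. Our lower bounds concern only the roundings that preserve the marginals.
\end{rem}

\begin{rem}[The probability space]
In \cite{LA} all the variables must be defined on $[0,1]$, while we allow any probability space. For a countable family of measures this makes no difference. Each of our lower bounds uses finitely many finitely supported measures at a time.
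\end{rem}

\begin{rem}[The limit $p\to1^-$]
For one pair of measures, Kanoria \cite{Kan} extended Juillet's limit to $\R^d$, when the marginals are mutually singular with finite first moments and the source is absolutely continuous. The limit is the excursion coupling on each transport ray. Corollary \ref{cor:main} shows that the simultaneous problem, in contrast, behaves differently on the line and in the plane.

On the line we now know that $2\leq r_1(t^p)\leq88$ for $p<1$, while $r_1(t)=1$. We have not optimized the constants, and we do not know whether $r_1(t^p)$ converges when $p\to1^-$. For costs on the line that are not doubling, the Main Theorem decides whether the ratio is finite, but its order of magnitude remains to be found.
\end{rem}

\end{document}
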